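# A Computational Benefit of Sequentiality in Statistical Sequence Matching with Relabeled Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent tests for statistical sequence matching give up part of the error exponent in exchange for low complexity. We show that whether such a loss is necessary can depend on whether the test may choose its sample size. We study two databases of $M$ i.i.d. sequences over a finite alphabet $\mathcal X$. Every sequence has a match, the distributions are unknown, and the two values of each binary attribute may be swapped between the databases in an unknown way. Running times are worst case, and an exponent must take effect at a sample size polynomial in $m=M|\mathcal X|$.

We give a deterministic polynomial-time sequential test whose exponent, for distributions of full support, is optimal among all universally consistent tests with the same bound on the expected sample size. Take this exponent, capped at one, as the benchmark. Fixed-length exhaustive search attains a constant fraction of it. However, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time fixed-length test attains any constant fraction. Under the same assumption, when one designated sequence is to be matched, the best fraction for such tests is $m^{-\Theta(1)}$. For arbitrary relabelings of the alphabet, sequential and fixed-length tests are separated in quasi-polynomial time, unless NP has randomized quasi-polynomial-time algorithms.

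## I. Introduction

Statistical sequence matching was introduced by Unnikrishnan [1] as a model of database de-anonymization. Two databases contain i.i.d. sequences with unknown distributions, and a test must pair the sequences that come from the same source. Its performance is measured by the exponential decay rate of the mismatch probability. Zhou *et al.* analyzed fixed-length tests [2] and sequential tests [3], and showed that the latter achieve larger exponents.

Zhou [4] recently asked how the exponent trades off against computational complexity, and proposed polynomial-time tests whose exponents are in general smaller than those of exhaustive search. Two of the problems left open in [4] are to prove converse results and to allow matched sequences to have different distributions.

These two problems are connected. When matched distributions are identical, exhaustive search is an assignment problem and can be carried out in polynomial time [1]. A converse against polynomial time therefore needs some discrepancy between the databases. We study a simple one: the databases may code their symbols differently. For example, a symbol may be a question together with a yes/no answer, with the coding of some answers reversed in the second database. At the other extreme, every symbol may be replaced by a pseudonym. For unknown reversals, we show that polynomial time costs sequential tests nothing, whereas it costs fixed-length tests an unbounded factor unless $\mathrm{NP}=\mathrm{RP}$.

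### A. Main Contributions

We assume a finite alphabet and fully overlapping databases. Let $m$ be the number of sequences per database times the alphabet size, and let $E^*$ be the optimal sequential exponent. Running times are worst case, and exponents must take effect at polynomial sample sizes (Definition 1). For binary attributes we prove the following.

1. A deterministic polynomial-time sequential test, with only two possible sample sizes, attains $E^*$. For distributions of full support, no universally consistent test with the same expected sample size constraint does better (Theorem 2).
2. Fixed-length exhaustive search attains a constant fraction of $\min\{1,E^*\}$. A polynomial-time fixed-length test attains a fraction of order $m^{-3}$ (Theorem 1).
3. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time fixed-length test attains any constant fraction of $\min\{1,E^*\}$. For matching one designated sequence, even a fraction $m^{-c}$ is impossible for some $c>0$ (Theorem 3).

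Thus, for exponents at most one, the benefit of sequentiality is bounded by a constant when computation is free, and it is unbounded for polynomial-time tests unless $\mathrm{NP}=\mathrm{RP}$. Our tests run in quasi-polynomial time for arbitrary relabelings, and Theorem 3 also covers that case.

### B. Related Studies

Testing with empirically observed statistics goes back to Gutman [5]. The universal constraint on the expected stopping time was studied by Hsu, Li and Wang [6] and by Li and Wang [7]. The form of $E^*$, its converse, and the idea of stopping once the types nearly fit a hypothesis follow [3], [6], [7]. Two-phase tests are due to Lalitha and Javidi [8]. In these studies the advantage of sequential tests is statistical.

Computational lower bounds for testing commonly rest on average-case conjectures, as in Berthet and Rigollet [9]. The closest in aim is Moitra and Wein [10], who conditionally determine the best tradeoff between constant error probabilities for efficient tests in a spiked matrix model. We are not aware of an earlier NP-hardness result that separates the exponents of fixed-length and sequential tests. Matching correlated Gaussian databases with unknown geometry is studied in [11].

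We use the isomorphism algorithms of Arvind, Das, Köbler and Toda [12] and Babai [13]. Encoding parity checks as symmetries is an idea of Cai, Fürer and Immerman [14], applied to robust graph isomorphism in [15].

We also need two hardness results for decoding. We prove both in the required form and claim neither as a contribution. Hardness of decoding below half the minimum distance is due to Kudria and Luo [16]; our proof of Lemma 3 iterates the tensor gadget of [17], [18]. Lemma 4 follows, with our own parameters, the power-sum construction in OpenAI's polynomial-factor hardness proof for nearest codewords and closest vectors [19]; see also [20].

### C. Organization of the Rest of the Paper

Section II gives the model. Section III presents the tests, and Section IV presents the computational converse. Sections V and VI contain the respective proofs, and Section VII concludes.

## II. Problem Formulation

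### Notation

We write $[M]=\{1,\dots,M\}$. Logarithms are natural, $D$ is the KL divergence, and $h_{\rm b}$ is the binary entropy. A tuple $P=(P_1,\dots,P_M)$ of distributions is viewed as an array with entries $P_i(x)$. Its entrywise square root is $\sqrt P$. The Euclidean and maximum norms of an array are $\|\cdot\|$ and $\|\cdot\|_\infty$.

### A. System Model

Fix positive rational constants $\alpha,\beta$, and put $\xi_n=\lceil\alpha n\rceil$ and $\chi_n=\lceil\beta n\rceil$. All other constants may depend on $\alpha,\beta$. Let $M\ge2$, $|\mathcal X|\ge 2$ and $m=M|\mathcal X|$.

At time $n$, the first database holds $\xi_n$ samples from each of $P_1,\dots,P_M$, and the second holds $\chi_n$ samples from each of $Q_1,\dots,Q_M$. All samples are independent. The two arrays of types are denoted by $\Omega$ and $\Psi$.

The alphabet has a known partition into *attributes*. A *relabeling* is a permutation $g$ of $\mathcal X$ that maps every attribute to itself. An *alignment* is a pair $(\sigma,g)$, where $\sigma$ is a permutation of $[M]$. It acts on arrays by
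$$Q^{\sigma,g}_i(x):=Q_{\sigma(i)}(g(x)).$$
Let $\mathcal P_\pi$ be the set of pairs $(P,Q)$ for which $\pi$ is the unique permutation such that $P=Q^{\pi,g}$ for some relabeling $g$. The test knows none of $P,Q,\pi,g$. When all attributes are singletons, this is the discrete model of [4] with $K=M_1=M_2$.

### B. Performance Metric

A nonempty *target set* $\mathcal S\subseteq[M]$ is given. A permutation is *wrong* if it differs from $\pi$ somewhere on $\mathcal S$. The mismatch probability $\theta$ is the probability that the output is wrong. The choice $\mathcal S=[M]$ is the criterion of [4], while $|\mathcal S|=1$ corresponds to re-identifying one user.

A test is an algorithm, possibly randomized, that receives $M$, the partition, $\mathcal S$, a parameter $N$, and the samples up to a stopping time $\tau$. A fixed-length test has $\tau=N$. A sequential test must satisfy $\mathsf E[\tau]\le N$ under every pair in $\bigcup_\pi\mathcal P_\pi$ once $N$ is large. A test is *universally consistent* if $\theta\to0$ under every such pair. It is *polynomial-time* if it takes $(mN)^{O(1)}$ steps on every input.

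A purely asymptotic exponent cannot reflect complexity, because a test could wait until $N$ is large enough to pay for exhaustive search. We therefore use the uniform guarantee that the method of types normally provides.

**Definition 1.** Let $E$ be a function of the instance. A test *attains* $E$ on a class of instances if there is a constant $c$ such that
$$\theta\le\exp\big(-N(\min\{E,1/\varepsilon\}-\varepsilon)\big)\tag{1}$$
for every instance in the class, every $\varepsilon\in(0,1)$ and every $N\ge(m/\varepsilon)^c$.

In particular, (1) implies $\liminf_{N\to\infty}-\frac1N\log\theta\ge E$.

## III. Main Results for Achievability

### A. Exponent Functions and Alignment Subroutine

For $(P,Q)\in\mathcal P_\pi$, define
$$E^*:=\min_{\sigma\text{ wrong},\,g}\ \min_V\ \sum_{i\in[M]}\big(\alpha D(V_i\|P_i)+\beta D(V_i\|Q_i^{\sigma,g})\big),$$
$$H:=\min_{\sigma\text{ wrong},\,g}\big\|\sqrt P-\sqrt{Q^{\sigma,g}}\big\|^2,$$
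where $V$ ranges over tuples of distributions. Put $\omega=\alpha\beta/(\alpha+\beta)$. We show in Section V-A that
$$\min\{1,\omega\}\min\{1,H\}\le\min\{1,E^*\}\le\max\{1,2\alpha,2\beta\}\min\{1,H\}.\tag{2}$$
Fractions of $\min\{1,E^*\}$ and of $\min\{1,H\}$ are therefore the same up to constants.

Our low complexity tests use the following subroutine.

> **Algorithm 1:** $\mathrm{Fit}(\Omega,\Psi,t)$, for an integer $t\ge1$.
> 1. Replace each entry $p$ of $\Omega$ and $\Psi$ by $\lfloor t\sqrt p\rfloor$.
> 2. Split the set of integers that occur into maximal runs of consecutive integers. Replace each entry by the name of its run, called its color. Call the resulting arrays $A$ and $B$.
> 3. Return an alignment with $A=B^{\sigma,g}$, or fail if none exists.

**Lemma 1.** Let $\rho(\sigma,g)=\|\sqrt\Omega-\sqrt{\Psi^{\sigma,g}}\|_\infty$.

(a) If some alignment has $\rho\le1/t$, then Fit does not fail.

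(b) Any returned alignment has $\rho\le2m/t$.

(c) Fit runs in deterministic polynomial time if the attributes have bounded size, and in deterministic quasi-polynomial time for arbitrary partitions.

### B. Fixed-Length Tests

#### 1) Test Design

The exhaustive search test outputs the permutation of an alignment that minimizes $\|\sqrt\Omega-\sqrt{\Psi^{\sigma,g}}\|$. The low complexity test runs Fit for $t=1,\dots,N$ and outputs the permutation found at the largest successful $t$. The call with $t=1$ always succeeds.

#### 2) Theoretical Benchmarks and Discussions

**Theorem 1.** On the class of all instances, the exhaustive search test attains $\omega H/4$, and the low complexity test attains $\omega H/(25m^3)$.

Since $H>0$, the low complexity test is exponentially consistent, like the tests in [4] for a known number of matches. Its guarantee deteriorates with the size of the databases, while that of exhaustive search does not.

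### C. Sequential Test

#### 1) Test Design and Asymptotic Intuition

> **Algorithm 2:** Two-phase test, with $N\ge2$ and $t=\lceil N^{1/4}\rceil$.
> 1. At time $N-1$, run Fit. If it returns $(\sigma,g)$, stop and output $\sigma$.
> 2. Otherwise sample until time $N^2$ and run Fit again. Output its permutation, or the identity if it fails.

Fit is a crude approximation algorithm, with a factor $2m$ between parts (a) and (b) of Lemma 1. In Algorithm 2 this factor multiplies a tolerance that tends to zero, so it does not affect the exponent.

#### 2) Theoretical Benchmarks and Discussions

**Theorem 2.**

(a) Algorithm 2 attains $E^*$ on the class of all instances. There is a constant $c$ such that $\mathsf E[\tau]\le N$ on every instance whenever $N\ge m^c$.

(b) If all $P_i$ and $Q_j$ have full support, every universally consistent sequential test satisfies $\limsup_{N\to\infty}-\frac1N\log\theta\le E^*$.

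Since $\tau\le N^2$ always, Algorithm 2 takes polynomial time in the worst case for attributes of bounded size, and quasi-polynomial time in general. It does not use $\mathcal S$, so it is optimal for all target sets at once.

## IV. Main Results for Computational Converse

Fix either of two regimes: every attribute has size two, or the whole alphabet is one attribute. In each part below, the class consists of all instances in that regime with the stated target sets.

**Theorem 3.** Fix $\zeta\in(0,1)$.

(a) Let $\mathcal S=[M]$. If a polynomial-time fixed-length test attains $\eta\min\{1,H\}$ for some constant $\eta>0$, then $\mathrm{NP}=\mathrm{RP}$.

(b) Let $\mathcal S=[M]$. If a fixed-length test with running time $\exp((\log mN)^{O(1)})$ attains $\exp(-(\log m)^{1-\zeta})\min\{1,H\}$, then NP has randomized quasi-polynomial-time algorithms.

(c) Let $|\mathcal S|=1$, or alternatively let $|\mathcal S|\ge M-M^\zeta$. There is a constant $c>0$, depending on $\zeta$ in the second case, such that if a polynomial-time fixed-length test attains $m^{-c}\min\{1,H\}$, then $\mathrm{NP}=\mathrm{RP}$.

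These statements remain true when the class is restricted to instances in which every probability lies in $\big[\frac1{2|\mathcal X|},\frac3{2|\mathcal X|}\big]$.

The reason for the separation is as follows. A fixed-length test with exponent $E$ must answer correctly on atypical data whose divergence from the truth is well below $E$. Such data can encode a corrupted codeword, so the test must correct errors. A sequential test need only detect that the data are atypical and ask for more. This parallels the difference between error correction and retransmission in communications.

The worst-case time requirement matters, and it is imposed equally on both kinds of test. We make no claim about expected running time, under which a fixed-length test could reserve exhaustive search for rare samples.

## V. Proofs for Achievability

### A. Preliminary Bounds

Put
$$J=\sum_i\big(\alpha D(\Omega_i\|P_i)+\beta D(\Psi_i\|Q_i)\big),\qquad W=\|\sqrt\Omega-\sqrt P\|+\|\sqrt\Psi-\sqrt Q\|,$$
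and let $\lambda_n=\log((\xi_n+1)(\chi_n+1))$. The inequality $D(U\|V)\ge\|\sqrt U-\sqrt V\|^2$ and Cauchy–Schwarz give $J\ge\omega W^2$. The method of types [21, Ch. 11] then gives, at time $n$,
$$\mathbb P\{J\ge r\}\le e^{-nr+m\lambda_n},\qquad \mathbb P\{W^2\ge r\}\le e^{-n\omega r+m\lambda_n}.\tag{3}$$
Alignments only permute entries. Hence every alignment satisfies
$$\Big|\,\|\sqrt\Omega-\sqrt{\Psi^{\sigma,g}}\|-\|\sqrt P-\sqrt{Q^{\sigma,g}}\|\,\Big|\le W.\tag{4}$$
In particular, a true alignment has $\rho\le\|\sqrt\Omega-\sqrt{\Psi^{\pi,g}}\|\le W$.

We now prove (2). The argument for $J\ge\omega W^2$, followed by the triangle inequality, gives $E^*\ge\omega H$. For two distributions with $h=\|\sqrt U-\sqrt{U'}\|^2\le1$,
$$\min_V\big(D(V\|U)+D(V\|U')\big)=-2\log(1-h/2)\le2h.$$
Summing over the rows of the alignment that achieves $H$ gives $E^*\le2\max\{\alpha,\beta\}H$ whenever $H\le1$. These two bounds imply (2).

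### B. Proof of Lemma 1 (Alignment Subroutine)

If $\rho\le1/t$, aligned integers differ by at most one, so they have the same color. This proves (a). A run contains at most $2m$ integers, which proves (b). Steps 1 and 2 use only integer arithmetic and sorting. It remains to implement Step 3.

*Attributes of size at most two.* We use a linear-algebraic version of the recursion in [12]. Number the attributes $1,\dots,d$. Let $u$ and $v$ be the restrictions of a row of $A$ and a row of $B$ to the first $k$ attributes. Let $T_k(u,v)$ be the set of relabelings of the remaining attributes that turn the multiset of continuations of $v$ in $B$ into that of $u$ in $A$.

These relabelings lie in a vector space over $\mathbb F_2$, and $T_k(u,v)$ is empty or a coset of a stabilizer. It is therefore empty or an affine subspace. The set $T_d(u,v)$ is nonempty exactly when $u$ and $v$ have equal multiplicities.

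To compute $T_{k-1}(u,v)$, try each relabeling of attribute $k$. It must pair the one-attribute extensions $u'$ of $u$ bijectively with the extensions $v'$ of $v$. If it does, its valid completions form the intersection of the corresponding sets $T_k(u',v')$. The union of the at most two resulting pieces is $T_{k-1}(u,v)$, so it equals their affine hull. Gaussian elimination thus solves all of the at most $(d+1)M^2$ subproblems. An element of $T_0$ gives $g$, and sorting the rows gives $\sigma$.

*Larger attributes.* Encode each array as a hypergraph. Its vertices are the pairs $(x,c)$, where $c$ is a color or a new symbol $0$, together with markers $z_1,\dots,z_M$. The vertex classes are the sets (attribute)$\,\times\{c\}$ and the individual markers. The edges are the sets $\{(x,0),(x,c)\}$ for all $x$ and all colors $c$, and the set $\{z_k\}\cup\{(x,A_i(x)):x\in\mathcal X\}$ for each distinct row $A_i$ of multiplicity $k$.

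Class-preserving isomorphisms between the two hypergraphs correspond exactly to the required relabelings. Such an isomorphism can be found in polynomial time for classes of bounded size [12]. In general, it can be found in quasi-polynomial time by applying [13] to the colored incidence graphs. ∎

### C. Proof of Theorem 1 (Fixed-Length Tests)

If exhaustive search errs, two applications of (4) give $\sqrt H\le2W$. By (3), $\theta\le\exp(-N\omega H/4+m\lambda_N)$.

For the low complexity test, let $t$ be the largest successful value. If $t<N$, then Fit fails at $t+1$, so $W>1/(t+1)\ge1/(2t)$. In all cases $1/t\le2W+1/N$. If the output is wrong, then (4) and Lemma 1(b) give
$$\sqrt H\le W+2m^{3/2}/t\le5m^{3/2}(W+1/N).$$
Since $H\le2M\le m$, this implies $W^2\ge H/(25m^3)-2/N$, and (3) applies again.

Both claims follow because $(m\lambda_N+2\omega)/N\le\varepsilon$ for $N\ge(m/\varepsilon)^c$, with $c$ a large constant. ∎

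### D. Proof of Theorem 2 (Sequential Test)

#### 1) Expected Stopping Time

Fit can fail only if $W>1/t$, and $t^2\le4\sqrt N$. By (3),
$$\mathbb P\{\text{Fit fails at time }n\}\le\exp\big(-n\omega/(4\sqrt N)+m\lambda_n\big).\tag{5}$$
For $n=N-1$ and $N\ge m^c$ with $c$ large, this is at most $N^{-2}$. Hence $\mathsf E[\tau]\le N-1+N^2\cdot N^{-2}=N$.

#### 2) Mismatch Probability

Let $E_\varepsilon=\min\{E^*,1/\varepsilon\}$. We may assume $E_\varepsilon>\varepsilon$, since (1) is otherwise trivial. Put $\delta=2m^2/t$. For $N\ge(m/\varepsilon)^c$ with $c$ large, we have $\delta\le1/2$ and
$$\delta/\varepsilon+M(\alpha+\beta)h_{\rm b}(\delta)\le\varepsilon/4.$$

Suppose Fit returns $(\sigma,g)$ with $\sigma$ wrong. By Lemma 1(b) and $|p-q|\le2|\sqrt p-\sqrt q|$, the distributions $\Omega_i$ and $\Psi_i^{\sigma,g}$ are within $\delta$ in total variation. Let $V_i$ be their normalized pointwise minimum. Then
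$$\Omega_i=(1-\delta)V_i+\delta V_i',\qquad\Psi_i^{\sigma,g}=(1-\delta)V_i+\delta V_i''$$
for some distributions $V_i',V_i''$.

The entropy of such a mixture exceeds the average of the two entropies by at most $h_{\rm b}(\delta)$. Therefore $D(\Omega_i\|P_i)\ge(1-\delta)D(V_i\|P_i)-h_{\rm b}(\delta)$, and likewise for $D(\Psi_i^{\sigma,g}\|Q_i^{\sigma,g})$. Summing gives
$$J\ge(1-\delta)E^*-M(\alpha+\beta)h_{\rm b}(\delta)\ge E_\varepsilon-\varepsilon/4.$$

An error requires this event at time $N-1$ or $N^2$, or a failure at time $N^2$. By (3) and (5),
$$\theta\le e^{m\lambda_{N^2}}\Big(2e^{-(N-1)(E_\varepsilon-\varepsilon/4)}+e^{-\omega N^{3/2}/4}\Big).$$
For $c$ large, $\omega\sqrt N/4\ge1/\varepsilon$ and $\log3+1/\varepsilon+m\lambda_{N^2}\le3N\varepsilon/4$. This yields (1).

#### 3) Optimality

Fix a wrong $\sigma$, a relabeling $g$, and a tuple $V$ whose $m$ entries are positive and distinct. Define $(P',Q')$ by $P'=(Q')^{\sigma,g}=V$. Distinctness gives $(P',Q')\in\mathcal P_\sigma$.

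Consider the event that the output agrees with $\sigma$ on $\mathcal S$. Its probability is at most $\theta$ under $(P,Q)$, and it tends to one under $(P',Q')$. Data processing and Wald's identity, with $\mathsf E[\tau]\le N$ under $(P',Q')$, give
$$(1-o(1))\log\frac1\theta-\log2\le(\alpha N+1)\sum_iD(V_i\|P_i)+(\beta N+1)\sum_iD(V_i\|Q_i^{\sigma,g}).$$
Divide by $N$ and let $N\to\infty$. The permitted tuples $V$ are dense, and the divergences are continuous in $V$ by the full support assumption. Minimizing over $V,\sigma,g$ proves (b). ∎

## VI. Proof for Computational Converse

In this section $n$ denotes a code length. For a linear code $\mathcal C\subseteq\mathbb F_2^n$ and $I\in\{[n],\{n\}\}$, let $w_I$ be the least weight of a codeword that does not vanish on $I$. Set $w_I=n$ if there is no such codeword.

For $\gamma>2$, the problem $\mathrm{Dec}(\gamma,I)$ is the following. The input is a basis of $\mathcal C$ and a word $y$, with the promise that $\mathrm{wt}(y+c)\le w_I/\gamma$ for some $c\in\mathcal C$. The answer is $c|_I$, which the promise determines uniquely.

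### A. From Fixed-Length Tests to Decoders

#### 1) The Instance

Take at most $n$ parity checks defining $\mathcal C$, and split the long ones by introducing variables for partial sums. This gives $d\le n+n^2$ variables and a family $\mathcal J$ of at most $n^2$ nonempty subsets of $[d]$, each of size at most three. Restriction to $[n]$ is a bijection from
$$\tilde{\mathcal C}=\Big\{s\in\mathbb F_2^d:\ \sum_{a\in J}s_a=0\text{ for all }J\in\mathcal J\Big\}$$
onto $\mathcal C$. Let $\tilde c$ be the extension of $c$.

For $s\in\mathbb F_2^d$ and $v\in\mathbb R^d$, write $s\cdot v=((-1)^{s_a}v_a)_{a\in[d]}$. Let $e_a$ be the unit vectors, and fix an integer $L\ge1$. Let $\mathcal V$ consist of

- the *check vectors* $\frac12\sum_{a\in J}(-1)^{t_a}e_a$, for $J\in\mathcal J$ and $t\in\mathbb F_2^J$ of even weight;
- the *readers* $\pm e_a$ for $a<n$, and the $2L$ readers $\pm(1-\frac l{2L})e_n$ for $0\le l<L$.

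All entries of these vectors are multiples of $1/(2L)$. Sign changes preserve the set of readers. They preserve the check vectors of $J$ exactly when they have even weight on $J$. Hence $s\cdot\mathcal V=\mathcal V$ if and only if $s\in\tilde{\mathcal C}$.

Put $\kappa=1/(12nL)$ and $u=1/(8d^3)$, and define the *anchor* $v_*=\kappa(e_1+\dots+e_n)$. Let $\mathcal X=[d]\times\{\pm1\}$. The attributes are either the pairs $\{a\}\times\{\pm1\}$ or all of $\mathcal X$. For $v\in[-1,1]^d$, define
$$R_v(a,z)=\frac1{2d}+u\,(4a-2d-2+zv_a).$$
This is a distribution with all entries in $[\frac1{4d},\frac3{4d}]$.

Index both databases by $\mathcal V\cup\{*\}$, and set
$$P_v=Q_v=R_v\quad(v\in\mathcal V),\qquad P_*=R_{v_*},\qquad Q_*=R_{\tilde c\cdot v_*}.$$
Then $m\le(2nL)^{O(1)}$. If $I=[n]$, let $\mathcal S$ contain all indices. If $I=\{n\}$, let $\mathcal S$ be any set of readers of coordinate $n$ that contains $e_n$.

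The relabeling $g_s(a,z)=(a,(-1)^{s_a}z)$ satisfies $R_v\circ g_s=R_{s\cdot v}$. Thus $P=Q^{\pi,g_{\tilde c}}$, where $\pi(v)=\tilde c\cdot v$ and $\pi(*)=*$. The signs of $\pi(e_a)$ for $a\in I$ reveal $c|_I$.

#### 2) Separation

We claim that
$$(P,Q)\in\mathcal P_\pi\qquad\text{and}\qquad H\ge H_0:=\tfrac83d\kappa^2u^2w_I.\tag{6}$$

Let $g$ be any permutation of $\mathcal X$, and suppose that $\|P-Q^{\sigma,g}\|_\infty<u/(4L)$. Entries with different first coordinates $a$ differ by at least $2u$, so $g=g_s$ for some $s$. After this sign change, the vectors that define paired distributions are at distance less than $1/(4L)$ in the maximum norm.

Every vector in $\mathcal V$ has an entry of modulus at least $1/2$, while $\kappa\le1/12$. Hence $\sigma(*)=*$. The entries of the other vectors are multiples of $1/(2L)$, so $\sigma(v)=s\cdot v$ on $\mathcal V$. It follows that $s\in\tilde{\mathcal C}$. Only the anchors can now differ, and
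$$\|P-Q^{\sigma,g}\|^2=8\kappa^2u^2\,\mathrm{wt}(s|_{[n]}+c).$$
This vanishes only if $s=\tilde c$, which proves $(P,Q)\in\mathcal P_\pi$. If $\sigma$ is wrong, the codeword $s|_{[n]}+c$ does not vanish on $I$, so its weight is at least $w_I$.

Every other alignment has $\|P-Q^{\sigma,g}\|^2\ge u^2/(16L^2)\ge8\kappa^2u^2n$. Finally, $(\sqrt p-\sqrt q)^2\ge\frac d3(p-q)^2$ for $p,q\le\frac3{4d}$. This proves (6). Note also that $H_0\le1$.

#### 3) Change of Measure

**Lemma 2.** Suppose a fixed-length test attains $\eta(m)\min\{1,H\}$ on the instances above. If
$$1/m\le\eta(m)\le1\qquad\text{and}\qquad\gamma\,\eta(m)\ge192(\beta+1),\tag{7}$$
then $\mathrm{Dec}(\gamma,I)$ can be solved with probability at least $2/3$, using one call to the test with $N=m^{O(1)}$ and $m^{O(1)}$ further steps.

*Proof.* The decoder knows every distribution except $Q_*$. In its place it samples from $\tilde Q_*=R_{y\cdot v_*}$, where $y$ is padded with zeros. Bounding the KL divergence by the $\chi^2$ divergence gives
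$$D(\tilde Q_*\|Q_*)\le4d\cdot8\kappa^2u^2\,\mathrm{wt}(y+c)\le12H_0/\gamma.$$

Write $\eta=\eta(m)$ and take $\varepsilon=\kappa^2u^2/m$, so that $\varepsilon\le\eta H_0/2$. Take $N=\lceil(m/\varepsilon)^{c_0}\rceil$, where the integer $c_0\ge2$ is at least the constant in Definition 1. Then $N=m^{O(1)}$ and $N\varepsilon\ge16$. By (1) and (6), $\log(1/\theta)\ge N\eta H_0/2$.

Let $\tilde\theta$ be the probability of a wrong output on the simulated data. Data processing gives
$$\tilde\theta\log(1/\theta)\le\chi_ND(\tilde Q_*\|Q_*)+\log2.$$
Since $\chi_N\le(\beta+1)N$, we obtain
$$\tilde\theta\le\frac{24(\beta+1)}{\gamma\eta}+\frac{\log2}{N\varepsilon}\le\frac18+\frac1{16}<\frac14.$$
The simulated probabilities are rational, so the whole sample can be generated within total variation $1/12$ in time $m^{O(1)}$. Any output that is not wrong reveals $c|_I$. ∎

### B. Hardness of Recovering the Codeword

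**Lemma 3.** Let $k\ge7$. A system of quadratic equations in $\nu$ variables over $\mathbb F_2$ with a unique solution can be mapped at random to a pair $(\mathcal C,y)$ with $2^k\le n\le16(2\nu+2)^k$, in time polynomial in $n$ and the input size. With probability at least $0.9$, this pair is an instance of $\mathrm{Dec}(\frac14(\frac32)^{k-1},[n])$ whose answer yields the solution by linear algebra.

*Proof.* Let $\mathcal R_j$ be the space of functions $\mathbb F_2^\nu\to\mathbb F_2$ of degree at most $j$, with $\mathcal R_{-1}=\{0\}$. Let $\mathcal F_j$ be the space of linear functionals $\varphi$ on $\mathcal R_j$ such that $\varphi(pf)=0$ for every equation $p=0$ of the system and every $f\in\mathcal R_{j-2}$. It contains $\mathrm{ev}$, the evaluation at the solution. Call $\varphi$ *trivial* if $\varphi\in\{0,\mathrm{ev}\}$. For $\ell\in\mathcal R_1$ and $j\ge2$, define $\ell\varphi\in\mathcal F_{j-1}$ by $(\ell\varphi)(f)=\varphi(\ell f)$.

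*Claim.* If $\varphi\in\mathcal F_j$ is nontrivial, $j\ge2$, and $\ell$ is uniform, then $\ell\varphi$ is nontrivial with probability at least $3/4$.

For the analysis, translate the variables so that the solution is $0$. A functional is then trivial exactly when it vanishes on all nonconstant monomials. If the claim fails, the linear map $\ell\mapsto\ell\varphi$ has rank at most one modulo the trivial functionals. Thus
$$\varphi(\ell f)=\psi(\ell)\mu(f)$$
for a linear $\psi$, some $\mu$, and all nonconstant monomials $f$ of degree less than $j$.

Let $x_A=\prod_{i\in A}x_i$ be a nonconstant monomial of least degree with $\varphi(x_A)=1$. Suppose $|A|\ge2$. Then $\psi(x_i)=\mu(x_{A\setminus i})=1$ for all $i\in A$. For distinct $i,i'\in A$ this gives $\varphi(x_{A\setminus i})=\varphi(x_{i'}x_{A\setminus i})=1$, contrary to minimality.

So $A=\{a\}$. From $\varphi(1\cdot x_a)=\varphi(x_ax_a)=1$ we get $\psi(1)=\psi(x_a)=1$, and hence $\mu=\varphi$ wherever $\mu$ is defined. Evaluating $\varphi(x_ax_i)$ in both orders gives $\varphi(x_i)=\psi(x_i)$. By induction on the degree, $\varphi$ agrees on nonconstant monomials with evaluation at $z=(\psi(x_i))_i\ne0$. No equation has a constant term, so $p(z)=\varphi(p)=0$ for each of them. This contradicts uniqueness and proves the claim.

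Now let $\ell_1,\dots,\ell_k$ be independent and uniform. A nontrivial member of $\mathcal F_1$ equals one on half of $\mathcal R_1$. Therefore a nontrivial $\varphi\in\mathcal F_k$ has $\varphi(\ell_1\cdots\ell_k)=1$ with probability at least $p_1=\frac12(\frac34)^{k-1}$. For $\mathrm{ev}$ this probability is $p_0=2^{-k}$.

Put $r=\dim\mathcal R_k\ge2$ and draw $n=16r/p_0$ independent products $\ell_1\cdots\ell_k$. Let $\mathrm{Enc}(\varphi)$ list the values of $\varphi$ on them. By the Chernoff and union bounds, except with probability $2^re^{-2r}+e^{-16r/3}<0.1$, every nontrivial $\varphi$ has an encoding of weight at least $np_1/2$, and $\mathrm{Enc}(\mathrm{ev})$ has weight at most $2np_0$.

Let $\mathcal C=\mathrm{Enc}(\{\varphi\in\mathcal F_k:\varphi(1)=0\})$. Let $y=\mathrm{Enc}(\varphi_0)$ for any $\varphi_0\in\mathcal F_k$ with $\varphi_0(1)=1$. The promise holds with $c=\mathrm{Enc}(\varphi_0+\mathrm{ev})$ and $\gamma=p_1/(4p_0)$. The encoding is injective on the functionals with $\varphi(1)=0$. Hence $c$ determines $\mathrm{ev}$, and the solution is $(\mathrm{ev}(x_i))_i$. ∎

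### C. Hardness of Recovering One Coordinate

**Lemma 4.** Consider a 3-CNF formula with $\nu$ variables and $s$ clauses, each on three distinct variables, and put $\gamma=\nu+s$. In deterministic polynomial time, one can either certify that it is unsatisfiable or produce an instance of $\mathrm{Dec}(\gamma,\{n\})$, with $n\le\gamma^{O(1)}$, whose answer is $0$ exactly when the formula is satisfiable.

*Proof.* Put $K=2(s+1)\gamma^2$ and $T=8\nu K^2$. Let $q$ be the least power of two with $q\ge8\nu K^2T$. Choose distinct $a_1,\dots,a_\nu\in\mathbb F_q$, and let $\mathcal E$ be the set of remaining field elements. We use the convention $0^0=1$.

A *label* $\iota$ is either $0$ or a pair $(A,b)$, where $A$ is a clause and $b$ is one of its seven satisfying assignments. A *table* is a family of sets $U_\iota(t)\subseteq\mathbb F_q$ for $t\in\mathcal E$, viewed as a binary indicator vector. It is *valid* if the following hold for all $0\le j\le T$.

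1. Each function $t\mapsto\sum_{w\in U_\iota(t)}w^j$ agrees on $\mathcal E$ with a polynomial $\mu_{\iota,j}\in\mathbb F_q[Z]$ of degree at most $\nu j$. This polynomial is necessarily unique.
2. We have $\mu_{0,0}=1$, and $\mu_{0,j}=\sum_b\mu_{(A,b),j}$ for each clause $A$.
3. For each label $(A,b)$ and variable $i$ of $A$, the polynomial $\sum_l\binom jl b_i^{j-l}\mu_{(A,b),l}$ is divisible by $(Z-a_i)^j$.

These are polynomially many affine conditions over $\mathbb F_2$. Put $r=(s+1)|\mathcal E|$.

*A satisfying assignment $x$ gives a valid table of weight $r$.* Take $F$ of degree less than $\nu$ with $F(a_i)=x_i$. Set $U_\iota(t)=\{F(t)\}$ for $\iota=0$ and for each $\iota=(A,x|_A)$, and leave the other sets empty.

*A valid table of weight at most $\gamma^2r=K|\mathcal E|/2$ gives a satisfying assignment.* Call $t$ *light* if all the sets $U_\iota(t)$ have size at most $K$. At least half of $\mathcal E$ is light. We proceed in three steps.

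First, for each label $\iota$ there is a set $Y_\iota$ of at most $K$ elements in the algebraic closure of $\mathbb F_q(Z)$ such that
$$\mu_{\iota,j}=\sum_{y\in Y_\iota}y^j\qquad(0\le j\le T).\tag{8}$$
To see this, drop the label and let $h$ be the largest size of $U(t)$ at a light point. If $h=0$, all $\mu_j$ vanish and we take $Y=\emptyset$. Otherwise put $\Delta=\det(\mu_{i+l})_{0\le i,l<h}$. At a light point, $\Delta(t)$ is a nonzero squared Vandermonde determinant if $|U(t)|=h$, and is zero if $|U(t)|<h$. Hence $\Delta\neq0$.

Define a monic polynomial $G(X)=\sum_{l\le h}G_lX^l$ over $\mathbb F_q(Z)$ by the equations $\sum_lG_l\mu_{i+l}=0$ for $0\le i<h$. By Cramer's rule, $\Delta$ and all $\Delta G_l$ are polynomials of degree at most $\nu K^2$. At a light point with $\Delta(t)\ne0$, the polynomial $\prod_{w\in U(t)}(X-w)$ solves the same equations, so it is the specialization of $G$.

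Let $p_j$ be the $j$th power sum of the roots of $G$. By Newton's identities, $p_j$ is a polynomial of total degree at most $j$ in the $G_l$. Thus $\Delta^j(p_j-\mu_j)$ is a polynomial in $Z$ of degree at most $2\nu K^2T$. It vanishes at $|\mathcal E|/2-\nu K^2>2\nu K^2T$ points or more, so $p_j=\mu_j$. In particular, $\Delta$ is the discriminant of $G$, and the roots are distinct. This proves (8).

Second, for each variable $i$ fix a valuation $\operatorname{val}_i$ of the algebraic closure that extends the order of vanishing at $a_i$. We show that
$$\operatorname{val}_i(y+b_i)>0\qquad\text{for all }y\in Y_{(A,b)}\text{ and all variables }i\text{ of }A.\tag{9}$$
Write the elements $y+b_i$ as $z_1,\dots,z_h$. By condition 3 and (8), their $j$th power sum $p'_j$ has valuation at least $j$. Suppose their least valuation is $-e\le0$, attained at $z_1$.

Put $B(X)=\prod_{l>1}(X-z_l)=\sum_lB_lX^l$, so that $\operatorname{val}_i(B_l)\ge-Ke$. Take $j=3\nu K^2$, for which $j+K\le T$. The identity $z_1^jB(z_1)=\sum_lB_lp'_{j+l}$ gives
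$$\operatorname{val}_i(B(z_1))\ge j(1+e)-Ke.$$
On the other hand, $\Delta$ is the product of $B(z_1)$ and at most $K^2$ further differences $z_l-z_{l'}$, each of valuation at least $-e$. Hence $\operatorname{val}_i(B(z_1))\le\nu K^2+K^2e$. The two bounds contradict each other, which proves (9).

Third, $Y_0$ is nonempty because $\mu_{0,0}=1$. Fix $y\in Y_0$. For a clause $A$, the eight sets $Y_0$ and $Y_{(A,b)}$ contain at most $8K\le T$ elements in total. By condition 2, (8) and the invertibility of Vandermonde matrices, each element lies in an even number of these sets. So $y\in Y_{(A,b)}$ for some $b$.

At most one bit $x_i$ satisfies $\operatorname{val}_i(y+x_i)>0$. By (9), the assignments $b$ selected for different clauses therefore agree on shared variables. Together they satisfy the formula.

*The decoding instance.* If there is no valid table, the formula is unsatisfiable. Otherwise the valid tables form a computable coset $y_0+\mathcal C_0$. Let $w$ be its least weight. Define
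$$\mathcal C=\{(c_0+ty_0,\ t\mathbf 1^{\gamma r}):c_0\in\mathcal C_0,\ t\in\mathbb F_2\},\qquad y=(y_0,\mathbf 0^{\gamma r}).$$
Then $w_{\{n\}}=w+\gamma r$. If the formula is satisfiable, a codeword with last bit $0$ lies within distance $r\le w_{\{n\}}/\gamma$ of $y$. If it is not, then $w>\gamma^2r$, and the codeword $(y_0,\mathbf 1^{\gamma r})$ lies at distance $\gamma r\le w_{\{n\}}/\gamma$ from $y$. ∎

### D. Proof of Theorem 3

By Valiant and Vazirani [22], finding the satisfying assignment of a formula that has exactly one is NP-hard under randomized polynomial-time reductions. Introducing one variable per gate turns such a formula into a quadratic system with exactly one solution. A proposed solution can be verified.

For (a), we may assume $\eta\le1$. Take $L=1$, and apply Lemma 3 with a constant $k$ so large that (7) holds; here $m\ge n\ge2^k$. Lemma 2 then solves the quadratic system in polynomial time with probability at least $0.6$. Hence $\mathrm{NP}=\mathrm{RP}$.

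For (b), take $L=1$ and $k=\lceil(\log\nu)^{2/\zeta}\rceil$. Then $\log m=O(k\log\nu)$, so
$$(\log m)^{1-\zeta}=O\big(k^{(1+\zeta/2)(1-\zeta)}\big)=o(k).$$
Thus (7) holds for all large $\nu$, and the resulting algorithm takes quasi-polynomial time.

For (c), use Lemma 4. For one target, take $L=1$ and $\mathcal S=\{e_n\}$. For many targets, take $L=(6n^2)^{\lceil1/\zeta\rceil}$ and let $\mathcal S$ contain all readers of coordinate $n$. At most $6n^2\le M^\zeta$ indices then lie outside $\mathcal S$.

In both cases $m\le\gamma^{c'}$ for a constant $c'\ge1$. With $c=1/(2c')$ we have $\gamma m^{-c}\ge\sqrt\gamma$, so (7) holds for all large formulas. Lemma 2 places 3-SAT in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.

All the instances used have probabilities in $\big[\frac1{2|\mathcal X|},\frac3{2|\mathcal X|}\big]$, which gives the last assertion. ∎

## VII. Conclusion

We studied sequence matching between fully overlapping databases whose symbols are coded differently. For binary attributes, a two-phase test attains the optimal exponent in worst-case polynomial time. Fixed-length tests can come within a constant factor of that exponent, capped at one, but they cannot do so in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

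Two quantitative questions remain. First, when every sequence is a target, we excluded constant fractions and, under a stronger assumption, fractions $\exp(-(\log m)^{1-\zeta})$. We did not exclude $m^{-c}$. By Lemma 2, this would follow from the hardness of decoding within a polynomially small fraction of the minimum distance. Second, for one target, Theorems 1 and 3 place the best polynomial-time fraction between two powers of $m$, and the exact power is unknown.

## References

[1] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," *IEEE Trans. Inf. Theory*, 2015.

[2] L. Zhou *et al.*, "Large and small deviations for statistical sequence matching," *IEEE Trans. Inf. Theory*, 2024.

[3] L. Zhou *et al.*, "Large deviations for sequential tests of statistical sequence matching," 2025.

[4] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455, 2026.

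[5] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, 1989.

[6] C.-Y. Hsu, C.-F. Li and I-H. Wang, "On universal sequential classification from sequentially observed empirical statistics," *IEEE ITW*, 2022.

[7] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[8] A. Lalitha and T. Javidi, "Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test," *IEEE ISIT*, 2016.

[9] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[10] A. Moitra and A. S. Wein, "Precise error rates for computationally efficient testing," arXiv:2311.00289.

[11] "Matching Gaussian databases with unknown geometry: from database alignment to graph alignment," arXiv:2612.35029, 2026.

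[12] V. Arvind, B. Das, J. Köbler and S. Toda, "Colored hypergraph isomorphism is fixed parameter tractable," *Algorithmica*, 2015.

[13] L. Babai, "Graph isomorphism in quasipolynomial time," *STOC*, 2016.

[14] J.-Y. Cai, M. Fürer and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, 1992.

[15] R. O'Donnell, J. Wright, C. Wu and Y. Zhou, "Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs," *SODA*, 2014.

[16] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497, 2026.

[17] P. Austrin and S. Khot, "A simple deterministic reduction for the gap minimum distance of code problem," *IEEE Trans. Inf. Theory*, 2014.

[18] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," *FOCS*, 2025.

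[19] OpenAI, "Ten advances in mathematics and theoretical computer science," chapter on the closest vector problem, 2026.

[20] S. Gao, "Mathematics and efficiency of Song's CVP hardness reduction," arXiv:2610.39211, 2026.

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[22] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, 1986.
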